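# The Diversity–Multiplexing Tradeoff of Deterministic Identification over Slow Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic identification of $n^{Rn}$ identities over $n$ uses of a complex slow fading channel with fixed numbers $M$ of transmit and $N$ of receive antennas. For every fading distribution and $0<R<M$, we bound the optimal outage probability and the optimal fading-averaged error from both sides. The bounds agree up to an arbitrarily small change of rate, a factor 3, and a vanishing additive term. One explicit polynomial-time code attains both upper bounds, and its verifier knows neither the channel nor its distribution.

For i.i.d. Rayleigh fading, the outage exponent is the Zheng–Tse curve, with the blocklength in place of the signal-to-noise ratio. The exponent of the averaged error is $N(M-R)$, which is strictly larger when $M\ge2$. In particular, the capacity under averaged error is $M$ even with one receive antenna. Finally, with $M\ge n$ Rayleigh antennas, averaged error and no side information, the largest identity length is $(\frac12+o(1))n^2\log n$ bits.

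## I. Introduction

In event-triggered communication a receiver often needs only to decide whether one particular message was sent. Ahlswede and Dueck [1] formalized this task as identification, following work of JáJá [2]. Their codes use a randomized encoder. With a deterministic encoder, Gaussian channels still support $n^{Rn}$ identities at blocklength $n$ [3]. This makes deterministic identification (DI) attractive for wireless systems. Such systems are also expected to be highly reliable, and the main obstacle to reliability is a fade that lasts for the whole block.

DI over slow fading was introduced in [3], with errors maximized over the fading coefficient. Vorobyev, Deppe and Boche [4] proposed an outage criterion and compared it with the worst-case and averaged criteria. For the real scalar channel with channel side information (CSI), all three led to the same capacity bounds $1/4$ and $1/2$, apart from degenerate cases. Li et al. [5] proved the complex analogue of the lower bound without CSI.

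Without fading the gap has since been closed. Layered codes reach $3/8$ [6] and $1/2$ [7] on the Gaussian channel; see also [8], [9]. For a fixed real multi-antenna channel of rank $r$, known at both ends, Salariseddigh and Deppe [10] proved the bounds $r/4$ and $r/2$.

These results do not say how the reliability permitted by slow fading depends on the rate, or whether the choice of criterion affects it. For message transmission, the first question is answered by the diversity–multiplexing tradeoff of Zheng and Tse [11] and by approximately universal codes [12], [13]. We answer both questions for identification.

### A. Our contribution

Our main construction is an explicit code for any fixed number of antennas. Each verifier measures the received energy in a subspace of dimension $O(\log n)$. Its own codeword has no component in this subspace, and every other codeword has a component with a large determinant.

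Together with a converse, this gives two-sided bounds on the optimal outage probability and the optimal averaged error for every fading distribution. The first is governed by the probability of the *union* of a family of events. The second is governed by the *largest probability* of a single event in that family.

We deduce both tradeoff curves for Rayleigh fading and formulas for the three capacities considered in [4]. With several transmit antennas the criteria differ sharply. Under averaged error, the rank of the channel matrix no longer bounds the rate. With $M\ge n$ Rayleigh antennas even the scale $n\log n$ is exceeded.

### B. Outline

Section II gives the definitions, and Section III states and discusses the results. Section IV constructs the code. Section V proves the general bounds, and Section VI evaluates them. Section VII treats a growing number of antennas, and Section VIII concludes.

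## II. Notations and Definitions

We write $[M]=\{1,\dots,M\}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $X^*$ the conjugate transpose, and $\preceq$ the positive semidefinite order. Projections act on row vectors from the right. Logarithms are to base 2. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the fixed parameters. They never depend on the identities or on $n$.

The slow fading channel is
$$Y=HX+Z,\qquad X\in\mathbb C^{M\times n},\qquad \|X\|^2\le An .$$
The random matrix $H\in\mathbb C^{N\times M}$ is constant during the block and unknown to the transmitter. The noise $Z$ is independent of $H$ and has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. *Rayleigh fading* means that $H$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The numbers $A,\sigma>0$ and $N$ are fixed, and so is $M$ except in Theorem 5. A complex symbol has two real dimensions, so rate $1$ here corresponds to rate $1/2$ in [4].

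**Definition 1.** A DI code of length $n$ consists of codewords $U_i$ satisfying the power constraint and measurable decoding regions $D_{i,H}\subset\mathbb C^{N\times n}$, which may overlap. It has rate $R$ if there are at least $n^{Rn}$ identities. In a code without CSI the regions do not depend on $H$. For fixed $H$ and $i\ne j$, the errors are
$$P_1(i,H)=\mathbb P_Z(HU_i+Z\notin D_{i,H}),\qquad P_2(i,j,H)=\mathbb P_Z(HU_i+Z\in D_{j,H}).$$

The following are the three criteria of [4].

**Definition 2.** A DI code is

- a $(\lambda,\eta)$ *outage code* if there is a set $\mathcal H_0$ with $\mathbb P(H\in\mathcal H_0)\ge1-\eta$ on which all errors are at most $\lambda$;
- a *DI-av code* with error $\lambda$ if $\mathbb E P_1(i,H)\le\lambda$ and $\mathbb E P_2(i,j,H)\le\lambda$ for all $i\ne j$;
- a *DI-sup code* with error $\lambda$ for a set $\mathcal H$ if all errors are at most $\lambda$ for every $H\in\mathcal H$.

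In a DI-av code only the channel is averaged. The bound must hold for every pair of identities.

A rate is achievable if the corresponding codes exist for every $\lambda>0$ and all large $n$. The suprema of achievable rates are denoted by $C_{\rm out}(\eta)$, $C_{\rm av}$ and $C_{\sup}(\mathcal H)$. Among codes of length $n$ and rate $R$, let $\eta^*(n,R,\lambda)$ be the infimum of $\eta$ over $(\lambda,\eta)$ outage codes. Let $\lambda^*(n,R)$ be the infimum of the error over DI-av codes.

## III. New Results and Discussion

### A. Code Construction

**Theorem 1.** Let $0<R<M$ and $\varepsilon>0$. For all large $n$ there are at least $n^{Rn}$ matrices $U_i\in\mathbb C^{M\times n}$, and orthogonal projections $\Pi_i$ on $\mathbb C^n$ of rank $O(\log n)$, with the following properties.

1. $\|U_i\|^2\le An$ for all $i$.
2. $U_i\Pi_i=0$ for all $i$.
3. $\det(I+U_i\Pi_jU_i^*)\ge n^{M-R-\varepsilon}$ for all $i\ne j$.

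Moreover, $U_i$ and $\Pi_i$ can be computed from $i$ in time polynomial in $n$.

Property 3 resembles the determinant criterion for space–time codes [12], [13]. That criterion concerns $U_i-U_j$ and provides a separate test for each pair. A verifier needs one test against all other identities. Here the determinant survives a projection of very low rank that depends on $j$ alone.

The construction uses several earlier ideas. Two concatenated Reed–Solomon codes were used for DI in [4]. Tests along layers of equal norm come from [6], [7], and the underlying sphere argument goes back to Behrend [14]. Diagonal layering is Foschini's D-BLAST [15], which was combined with codes of large product distance in [12]. Removing an unknown gain by projecting away from the tested codeword appears in [5]. Our construction staggers the layers over both antennas and digit levels, which is what preserves the determinant under projection.

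### B. Arbitrary Slow Fading

Let $\mathcal O_n(R)$ be the set of $M\times M$ matrices $\Sigma\succeq0$ with $\det(I+n\Sigma)\le n^R$. Define
$$\Phi_{\rm out}(n,R)=\mathbb P\big(H^*H\in\mathcal O_n(R)\big),\qquad \Phi_{\rm av}(n,R)=\sup_{\Sigma\in\mathcal O_n(R)}\mathbb P(H^*H\preceq\Sigma).$$
The event in the first expression is the union of the events in the second. It is also the classical outage event for isotropic transmission of $R\log n$ bits per symbol at signal-to-noise ratio $n$ per antenna.

**Theorem 2.** Let $0<\varepsilon<R<M$ and $\delta=\varepsilon/(8M)$. There is $n_0$ such that for all $n>n_0$, every distribution of $H$, and every $\lambda\in[e^{-n^\delta},1/3]$,
$$\Phi_{\rm out}(n,R-\varepsilon)\le\eta^*(n,R,\lambda)\le\Phi_{\rm out}(n,R+\varepsilon)+\mathbb P(\|H\|>n^\delta),$$
$$\tfrac13\Phi_{\rm av}(n,R-\varepsilon)\le\lambda^*(n,R)\le\Phi_{\rm av}(n,R+\varepsilon)+\mathbb P(\|H\|>n^\delta)+e^{-n^\delta}.$$
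The lower bounds hold for codes with CSI, and also for $R\ge M$. Both upper bounds are attained by one code without CSI. This code does not depend on the distribution of $H$, and its encoding and verification take polynomially many arithmetic operations.

The term $\mathbb P(\|H\|>n^\delta)$ tends to zero for every fixed distribution. If $\|H\|$ has all moments, it decays faster than every power of $n$.

### C. The Diversity–Multiplexing Tradeoff

Let $d_{\rm ZT}$ be the piecewise linear function through the points $(k,(M-k)(N-k))$ for $k=0,\dots,\min(M,N)$, continued by zero. Zheng and Tse [11] proved that under Rayleigh fading, for $0<R\le\min(M,N)$,
$$\Phi_{\rm out}(n,R)=n^{-d_{\rm ZT}(R)+o(1)}.\tag{1}$$
By monotonicity, (1) also holds for larger $R$.

**Theorem 3.** For Rayleigh fading with or without CSI, $0<R<M$, and fixed $\lambda\in(0,1/3]$,
$$\eta^*(n,R,\lambda)=n^{-d_{\rm ZT}(R)+o(1)},\qquad \lambda^*(n,R)=n^{-N(M-R)+o(1)}.$$
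The second formula holds whenever $H$ has all moments and a bounded density that is bounded away from zero near the origin.

The last condition covers Rician and correlated Gaussian fading with nonsingular covariance.

For $M\ge2$ the line $N(M-R)$ lies strictly above $d_{\rm ZT}$ on $(0,M)$. For example, on a $2\times2$ channel at rate 1 the optimal outage probability is $n^{-1+o(1)}$, while the optimal averaged error is $n^{-2+o(1)}$. Both decay at fixed transmit power. In contrast, the outage probability of transmission at a fixed positive rate and fixed power does not decay with $n$.

### D. Capacities

Put $\omega_k=\mathbb P(\operatorname{rank}H\le k)$. Let $\alpha_k$ be the supremum, over $k$-dimensional subspaces of $\mathbb C^M$, of the probability that the subspace contains all rows of $H$.

**Theorem 4.** The following hold with or without CSI.

1. For every fading distribution and every $\eta\in(0,1)\setminus\{\omega_0,\dots,\omega_M\}$, we have $C_{\rm out}(\eta)=\min\{k:\omega_k>\eta\}$.
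2. For every fading distribution, $C_{\rm av}=\min\{k:\alpha_k>0\}$.
3. For every nonempty bounded set $\mathcal H$, the capacity $C_{\sup}(\mathcal H)$ is the least rank of a matrix in the closure of $\mathcal H$.

In particular, if $H$ has a density, then $C_{\rm out}(\eta)=\min(M,N)$ for all $\eta\in(0,1)$, whereas $C_{\rm av}=M$.

This does not contradict the rank bound of [10]. When $R>N$, a typical realization of $H$ confuses some pairs of identities, but each pair is confused only by a rare set of realizations. The channel computes a random linear fingerprint of the codeword, as in the public-coin protocol for equality [16]. Thus the averaged guarantee applies when identities are chosen independently of the channel. The outage guarantee also protects against identities chosen with knowledge of $H$.

### E. Many Transmit Antennas

Since $C_{\rm av}$ grows with $M$, we ask how much a fixed receiver can verify when transmit antennas are plentiful.

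**Theorem 5.** Consider Rayleigh fading without CSI, with $N$ fixed and $M=M(n)\ge n$. For fixed $\lambda\in(0,1/2)$, the largest DI-av code with error $\lambda$ has $n^{(1/2+o(1))n^2}$ identities.

## IV. Proof of Theorem 1

### A. Parameters and layers

We may assume $\varepsilon\le M-R$. Fix an integer $L\ge16M/\varepsilon$ and put $K=\lceil(R+\varepsilon/2)L^2\rceil$. Then $K<ML^2$ and
$$M-\frac K{L^2}-\frac{3M}L\ge M-R-\frac{3\varepsilon}4.\tag{2}$$
Fix $\gamma\in(0,1)$ and an integer $T$ with
$$(R+\varepsilon/2)(1-\gamma)\frac T{T+ML}>R.\tag{3}$$
Let $p$ be the least prime with $p\ge n^{1/(2L^2)}$, and put
$$q=p^2,\qquad\beta=4p,\qquad Q=\beta^L.$$
Then $q^{L^2}\ge n$, and Bertrand's postulate gives $Q^{2L}=\Theta(n)$.

A *digit* is a Gaussian integer whose real and imaginary parts lie in $\{0,\dots,p-1\}$. Fix a bijection between the digits and $\mathbb F_q$. Digits and their differences have modulus at most $\sqrt2(p-1)\le(\beta-1)/2$. Hence, if the $d_b$ are digits or differences of digits,
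$$\Big|\sum_{0\le b<\ell}d_b\beta^b\Big|<\beta^\ell/2.\tag{4}$$
A *symbol* is a number $\sum_{0\le b<L}d_b\beta^b$ formed from $L$ digits. If two symbols differ in $\ell\ge1$ digits, the highest of these has index at least $\ell-1$. By (4), the symbols are at distance at least $\beta^{\ell-1}/2$.

The inner code is a Reed–Solomon code over $\mathbb F_q$ of length $ML^2$ and dimension $K$. We cut each inner codeword into $ML$ symbols $s_{a,\mu}$, indexed by a *level* $a\in\{0,\dots,L-1\}$ and an antenna $\mu\in[M]$. Distinct inner codewords differ in more than $ML^2-K$ digits, so
$$\prod_{a,\mu}\max\big(1,|s_{a,\mu}-s'_{a,\mu}|\big)\ge2^{-ML}\beta^{ML^2-K-ML}.\tag{5}$$

Let $m\le n$ be a multiple of $L^2$, specified below. The outer code is a Reed–Solomon code of length $m/L^2$ and dimension $\lceil(1-\gamma)m/L^2\rceil$ over the field with $q^{KL^2}\ge n$ elements. Split each outer coordinate into $L^2$ elements of $\mathbb F_q^K$, and encode each with the inner code. We call the resulting sequence of $m$ inner codewords a *layer*.

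There are at least $q^{K(1-\gamma)m}$ layers. Two distinct layers differ in at least $\gamma'm$ inner codewords, where $\gamma'=\gamma/L^2$. We view a layer as $ML$ row vectors $\mathbf s_{a,\mu}$, each consisting of $m$ symbols.

### B. Codewords and projections

An identity is a sequence of $T$ layers $\mathbf s^1,\dots,\mathbf s^T$. Set $\mathbf s^t=0$ for $t\notin[T]$, and define the offsets
$$\varphi(a,\mu)=(L-1-a)M+\mu-1.$$
For $\tau\in\{2-ML,\dots,T\}$ and a level $a$, the *tail* $X_{\tau,a}$ is the $M\times m$ matrix whose row $\mu$ is
$$\sum_{a'=0}^{a}Q^{a'}\,\mathbf s^{\,\tau+\varphi(a',\mu)}_{a',\mu}.$$
By (4), the entries of $X_{\tau,a}$, and of a difference of two such tails, have modulus below $Q^{a+1}/2$. *Block* $\tau$ of the codeword is $X_{\tau,L-1}$.

The codeword also has a header. The Gram matrices $X_{\tau,a}X_{\tau,a}^*$ have $O(1)$ entries in total, each a Gaussian integer of modulus at most $nQ^{2L}=O(n^2)$. Write these entries in a fixed binary format and prepend a bit 1, called the *pilot*. This gives $g=O(\log n)$ bits. Put
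$$w=\lfloor n/\log^2n\rfloor,\qquad J=I_M\otimes(1,\dots,1)\in\mathbb R^{M\times Mw},$$
so that $JJ^*=wI$. In the header, a bit 1 is represented by $Q^LJ$ and a bit 0 by the zero matrix of the same size.

Let $m$ be the largest multiple of $L^2$ with $gMw+(T+ML)m\le n$. To obtain $U_i$, concatenate the header and the blocks of identity $i$, pad with zero columns, and multiply by
$$\kappa=\sqrt{A/M}\;Q^{-L}.$$
All entries have modulus at most $\sqrt{A/M}$, which proves property 1. Since $m=(1-o(1))n/(T+ML)$, we have $\kappa\sqrt m=\Theta(1)$. By (3), the number of identities is at least
$$q^{K(1-\gamma)mT}\ge n^{(K/L^2)(1-\gamma)mT}\ge n^{Rn}.$$

For an identity $j$, let $S_j\subset\mathbb C^n$ be spanned by the following vectors, each extended by zeros:

- the rows of every tail $X_{\tau,a}$ of $j$, placed on the columns of block $\tau$;
- the rows of $J$, placed on each of the $g$ header positions.

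The space $S_j$ has dimension $O(\log n)$ and contains the rows of $U_j$. Let $P_j$ be the orthogonal projection onto $S_j$. Let $\Pi_j$ project onto the orthogonal complement, within $S_j$, of the row space of $U_j$. Property 2 follows.

All fields used have size polynomial in $n$, and $\Pi_j$ is obtained by linear algebra from Gaussian-integer vectors with entries of $O(\log n)$ bits. This proves the complexity claim.

### C. The determinant

Fix identities $i\ne j$, and let $t$ be the first layer in which they differ. Let $\Delta_{a,\mu}$ be block $t-\varphi(a,\mu)$ of $i$ minus the same block of $j$. Define
$$G_a=\frac1{mQ^{2a}}\sum_{\mu=1}^M\Delta_{a,\mu}\Delta_{a,\mu}^*.$$
Let $k_a$ be the number of eigenvalues of $G_a$ that are at least 1.

**Lemma 1.** The matrix $\Delta_{a,\mu}$ equals the difference of the tails $X_{t-\varphi(a,\mu),a}$ of $i$ and $j$. For large $n$,
$$\sum_ak_a\ge ML-K/L-M.$$

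*Proof.* In block $t-\varphi(a,\mu)$, position $(a',\mu')$ carries layer $t+\varphi(a',\mu')-\varphi(a,\mu)$. This index is below $t$ if $a'>a$, and also if $a'=a$ and $\mu'<\mu$. The identities therefore agree in all these positions. This proves the first claim. It also shows that the difference at level $a$ vanishes in rows $1,\dots,\mu-1$, while its row $\mu$ is the difference of the vectors $\mathbf s^t_{a,\mu}$.

For $\nu\in[m]$, let $\Gamma_{a,\nu}$ be the $M\times M$ matrix whose column $\mu$ is column $\nu$ of $Q^{-a}\Delta_{a,\mu}$. Then
$$G_a=\frac1m\sum_\nu\Gamma_{a,\nu}\Gamma_{a,\nu}^*.$$
Level $a$ contributes to $\Gamma_{a,\nu}$ a lower triangular Gaussian-integer matrix $\Lambda_{a,\nu}$. Its diagonal entries are the differences of the symbols $s_{a,\mu}$ in the $\nu$-th inner codeword of layer $t$. By (4), the lower levels change each entry by less than $1/2$. Dropping the indices, we obtain $\Lambda\Lambda^*\preceq2\Gamma\Gamma^*+\frac{M^2}2I$, and so
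$$I+\Lambda\Lambda^*\preceq2M^2(I+\Gamma\Gamma^*).$$

By the Cauchy–Binet formula, $\det(I+\Lambda\Lambda^*)$ is the sum of the squared moduli of all minors of $\Lambda$, including the empty minor 1. Keeping only the principal minor on the nonzero diagonal entries gives
$$\det(I+\Gamma\Gamma^*)\ge c\prod_\mu\max(1,|\Lambda_{\mu\mu}|)^2.\tag{6}$$

Let $\mathcal N$ be the set of $\nu$ at which the inner codewords of layer $t$ differ. Since $|\mathcal N|\ge\gamma'm$,
$$I+G_a\succeq\frac{\gamma'}{|\mathcal N|}\sum_{\nu\in\mathcal N}(I+\Gamma_{a,\nu}\Gamma_{a,\nu}^*).$$
Apply the concavity of $\log\det$, sum over $a$, and use (6) and (5) for each $\nu\in\mathcal N$. This gives
$$\sum_a\log\det(I+G_a)\ge2(ML^2-K-ML)\log\beta-O(1).$$
On the other hand, $\operatorname{tr}G_a\le M^2Q^2$, so
$$\log\det(I+G_a)\le2k_aL\log\beta+O(1).$$
Thus $L\sum_ak_a\ge ML^2-K-ML-o(1)$. Apart from the $o(1)$ term both sides are integers, and the claim follows. ∎

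Next we show that the subspace $S_j$ detects each of these large eigenvalues.

**Lemma 2.** The matrix $F=(U_i-U_j)P_j$ satisfies $\det(I+FF^*)\ge c\,n^{M-R-3\varepsilon/4}$.

*Proof.* Suppose first that the headers differ in some bit. For a unit row vector $h\in\mathbb C^M$, project $h(U_i-U_j)$ onto the rows of $J$ at that position. These rows lie in $S_j$, so $\|hF\|^2\ge Aw/M$. The determinant is then at least $(Aw/M)^M$, which suffices.

Now suppose that the headers agree. Fix a level $a$, and let $h$ be a unit row vector in the span of the left eigenvectors of $G_a$ with eigenvalue at least 1. For some $\mu$,
$$\|h\Delta_{a,\mu}\|^2\ge mQ^{2a}/M.$$
Put $\tau=t-\varphi(a,\mu)$. Let $x$ and $x'$ be the vectors $hX_{\tau,a}$ for identities $j$ and $i$, respectively. By Lemma 1, $x'-x=h\Delta_{a,\mu}$. The Gram matrices agree, so $\|x\|=\|x'\|$, and therefore
$$\operatorname{Re}\langle x-x',x\rangle=\tfrac12\|x-x'\|^2\ge\frac{mQ^{2a}}{2M}.$$
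The vector $x$, placed on block $\tau$, belongs to $S_j$. Its norm is positive and at most $\sqrt{Mm}\,Q^{a+1}/2$. Consequently,
$$\|hF\|\ge\frac{\kappa\,|\langle x-x',x\rangle|}{\|x\|}\ge\kappa\sqrt m\,M^{-3/2}Q^{a-1}\ge c\,Q^{a-1}.$$
By the min–max principle, $F$ has at least $k_a$ singular values of size at least $cQ^{a-1}$.

Let $f_1\ge\dots\ge f_M$ be the singular values of $F$, and put $\ell_r=|\{a:k_a\ge r\}|$. If $\ell_r\ge1$, one of the levels counted by $\ell_r$ is at least $\ell_r-1$, and hence $f_r\ge cQ^{\ell_r-2}$. So in all cases $1+f_r^2\ge cQ^{2(\ell_r-2)}$. Since $\sum_r\ell_r=\sum_ak_a$, Lemma 1 yields
$$\det(I+FF^*)\ge c\,Q^{2(ML-K/L-3M)}.$$
The claim follows from $Q^{2L}=\Theta(n)$ and (2). ∎

It remains to pass from $P_j$ to $\Pi_j$. This is the purpose of the pilot.

**Lemma 3.** $FF^*\preceq C\log^2n\cdot U_i\Pi_jU_i^*$.

*Proof.* Take a row vector $h\in\mathbb C^M$ and put $v=hU_i\Pi_j$. Since $P_j-\Pi_j$ projects onto the row space of $U_j$, there is $h'$ with
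$$hU_iP_j=v+h'U_j.\tag{7}$$
Let $B$ be the $M\times n$ matrix equal to $J/\sqrt w$ on the pilot columns and zero elsewhere. Its rows are orthonormal and lie in $S_j$. Also $U_iB^*=U_jB^*=\sqrt{Aw/M}\,I$. Multiplying (7) by $B^*$ gives
$$\sqrt{Aw/M}\,\|h-h'\|=\|vB^*\|\le\|v\|.$$
Since $U_jP_j=U_j$, equation (7) also gives $hF=v+(h'-h)U_j$. Therefore
$$\|hF\|\le\big(1+\sqrt{Mn/w}\big)\|v\|\le C\log n\,\|hU_i\Pi_j\|.$$
This holds for every $h$, which proves the lemma. ∎

Lemmas 2 and 3 show that
$$\det(I+U_i\Pi_jU_i^*)\ge c\,(\log n)^{-2M}n^{M-R-3\varepsilon/4}.$$
For large $n$ this implies property 3, and Theorem 1 is proved. ∎

## V. Proof of Theorem 2

We use two propositions, neither of which involves the fading distribution. The first confines the bad channels for each pair to a single event $H^*H\preceq\Sigma$. The second shows that, at a slightly lower rate, each such event is bad for some pair.

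**Proposition 1.** Let $0<R<M$, $\varepsilon>0$ and $\delta=\varepsilon/(8M)$. Take the code of Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$, and the regions
$$D_j=\{Y:\|Y\Pi_j\|\le n^\delta\}.$$
For large $n$, we have $P_1(j,H)\le e^{-n^\delta}$ for all $j$ and $H$. Moreover, for each $i\ne j$ there is $\Sigma_{ij}\in\mathcal O_n(R+\varepsilon)$ such that $P_2(i,j,H)\le e^{-n^\delta}$ whenever $\|H\|\le n^\delta$ and $H^*H\not\preceq\Sigma_{ij}$.

*Proof.* The variable $\|Z\Pi_j\|^2/\sigma^2$ is a sum of $O(\log n)$ independent standard exponential variables. Chernoff's inequality gives
$$\mathbb P(\|Z\Pi_j\|\ge n^\delta)\le2^{O(\log n)}e^{-n^{2\delta}/(2\sigma^2)}\le e^{-n^\delta}.$$
Since $U_j\Pi_j=0$, this bounds $P_1$. By the triangle inequality it also bounds $P_2(i,j,H)$ whenever $\|HU_i\Pi_j\|\ge2n^\delta$.

Put $E=U_i\Pi_jU_i^*$ and $\Sigma_{ij}=5n^{2\delta}(I+E)^{-1}$. If $\|H\|\le n^\delta$ and $\|HU_i\Pi_j\|<2n^\delta$, then
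$$\|H(I+E)^{1/2}\|^2=\|H\|^2+\|HU_i\Pi_j\|^2\le5n^{2\delta}.$$
This implies $H^*H\preceq\Sigma_{ij}$.

Finally, $E\preceq AnI$, so $n\Sigma_{ij}\succeq I$ for large $n$. Hence
$$\det(I+n\Sigma_{ij})\le\frac{(10n^{1+2\delta})^M}{\det(I+E)}\le10^Mn^{R+3\varepsilon/4}\le n^{R+\varepsilon}.\qquad∎$$

The converse is a weighted form of the packing argument in [4].

**Proposition 2.** Let $0<\varepsilon<R$ and let $n$ be large. For every code of rate $R$, with or without CSI, and every $\Sigma\in\mathcal O_n(R-\varepsilon)$, there are $i\ne j$ such that
$$P_1(j,H)+P_2(i,j,H)>2/3\qquad\text{for all $H$ with }H^*H\preceq\Sigma.$$

*Proof.* Work in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\theta_\mu$, and put $\rho=n^{-\varepsilon/(4M)}$. Row $\mu$ of $\Sigma^{1/2}U_i$ lies in a ball of radius $\sqrt{\theta_\mu An}$ in $\mathbb R^{2n}$. By the volume bound, this ball is covered by at most $(1+2\sqrt{\theta_\mu An}/\rho)^{2n}$ balls of radius $\rho$. The number of ways to choose one small ball for each row is at most
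$$\big(C\rho^{-2M}\det(I+n\Sigma)\big)^n\le\big(Cn^{R-\varepsilon/2}\big)^n<n^{Rn}.$$
Thus some $i\ne j$ satisfy $\|\Sigma^{1/2}(U_i-U_j)\|\le2\sqrt M\rho$. If $H^*H\preceq\Sigma$, the same bound holds for $\|H(U_i-U_j)\|$.

By Pinsker's inequality, the total variation distance between the two output distributions satisfies
$$d_{\rm TV}(HU_i+Z,\ HU_j+Z)\le\|H(U_i-U_j)\|/\sigma.\tag{8}$$
For large $n$ this is below $1/3$. Applying it to the set $D_{j,H}$ proves the claim. ∎

We now prove Theorem 2. Averaging Proposition 1 over $H$ for each fixed pair gives the upper bound on $\lambda^*$. For the upper bound on $\eta^*$, take
$$\mathcal H_0=\{H:\ \|H\|\le n^\delta,\ H^*H\notin\mathcal O_n(R+\varepsilon)\}.$$
The determinant is monotone in the semidefinite order, so every $H\in\mathcal H_0$ satisfies $H^*H\not\preceq\Sigma_{ij}$ for all pairs at once.

Averaging Proposition 2 shows that a DI-av code with error $\lambda'$ satisfies $2\lambda'\ge\frac23\mathbb P(H^*H\preceq\Sigma)$ for every $\Sigma\in\mathcal O_n(R-\varepsilon)$. This is the lower bound on $\lambda^*$.

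If $H^*H\in\mathcal O_n(R-\varepsilon)$, apply Proposition 2 with $\Sigma=H^*H$. Some error at $H$ exceeds $1/3$, so $H$ lies outside the set $\mathcal H_0$ of any outage code with $\lambda\le1/3$. This is the lower bound on $\eta^*$. ∎

## VI. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

All moments are finite, so the additive terms in Theorem 2 decay faster than every power of $n$. The formula for $\eta^*$ follows from (1) and the continuity of $d_{\rm ZT}$ on letting $\varepsilon\to0$.

For the formula for $\lambda^*$ it suffices, in the same way, to show that $\Phi_{\rm av}(n,R)=\Theta(n^{-N(M-R)})$ for $0<R<M$. The set $\{H:H^*H\preceq\Sigma\}$ is the image of the operator-norm unit ball under $V\mapsto V\Sigma^{1/2}$. Its Lebesgue measure is therefore a constant times $(\det\Sigma)^N$.

For $\Sigma\in\mathcal O_n(R)$ we have $\det\Sigma\le n^{R-M}$. Since the density is bounded, the upper bound follows.

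For the lower bound, take $\Sigma=n^{-1}(n^{R/M}-1)I\in\mathcal O_n(R)$. The corresponding set has measure $\Theta(n^{-N(M-R)})$ and shrinks to the origin, near which the density is bounded below. ∎

### B. Proof of Theorem 4

We first show that for $k\in\{0,\dots,M\}$ and $k<R<k+1$,
$$\Phi_{\rm out}(n,R)\to\omega_k,\qquad\Phi_{\rm av}(n,R)\to\alpha_k.\tag{9}$$
The first limit holds because $\log\det(I+nH^*H)/\log n\to\operatorname{rank}H$ for every $H$.

For the second, let $P$ be an orthogonal projection of rank $k$ and let $u>0$. Then $uP\in\mathcal O_n(R)$ for large $n$. If $H=HP$ and $\|H\|^2\le u$, then $H^*H\preceq uP$. Letting $u\to\infty$ and optimizing over $P$ gives $\liminf\Phi_{\rm av}\ge\alpha_k$. This settles the case $k=M$, since $\alpha_M=1$.

For $k<M$, choose $\Sigma_n\in\mathcal O_n(R)$ along a subsequence on which $\mathbb P(H^*H\preceq\Sigma_n)$ tends to $\limsup\Phi_{\rm av}$. The $(k+1)$-th largest eigenvalue $\theta_n$ of $\Sigma_n$ satisfies $(n\theta_n)^{k+1}\le n^R$, so $\theta_n\to0$. Let $V_n$ project onto the eigenvectors of the $M-k$ smallest eigenvalues. On a further subsequence, $V_n$ converges to a projection $V$ of rank $M-k$.

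The event $H^*H\preceq\Sigma_n$ implies $\|HV_n\|^2\le M\theta_n$. If it occurs for infinitely many $n$, then $HV=0$. Fatou's lemma gives $\limsup\Phi_{\rm av}\le\mathbb P(HV=0)\le\alpha_k$, which proves (9).

Now apply Theorem 2 with $\varepsilon$ so small that $R\pm\varepsilon\in(k,k+1)$. Under the outage criterion, $R$ is achievable if $\omega_k<\eta$ and is not achievable if $\omega_k>\eta$. Under averaged error, it is achievable exactly when $\alpha_k=0$. This proves claims 1 and 2.

For claim 3, let $k$ be the least rank on the closure of $\mathcal H$. If $k\ge1$, compactness bounds the $k$-th singular value away from zero on $\mathcal H$. When $R+\varepsilon<k$ and $n$ is large, every $H\in\mathcal H$ then has $\|H\|\le n^\delta$ and $H^*H\notin\mathcal O_n(R+\varepsilon)$. By Proposition 1, $R$ is achievable.

Conversely, choose $H_n\in\mathcal H$ within distance $1/n$ of a fixed matrix of rank $k$. Then $\det(I+nH_n^*H_n)=O(n^k)$, and Proposition 2 excludes every $R>k$. ∎

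## VII. Proof of Theorem 5

After averaging over $H$, the rows $y$ of the output are independent circular Gaussian vectors with covariance $\mathbb Ey^*y=\sigma^2I+U^*U$. Without CSI, the averaged errors depend on a codeword only through this distribution.

*Upper bound.* The Hermitian $n\times n$ matrix $V_i=(U_i^*U_i)^{1/2}$ has the same norm as $U_i$. Sent through an $N\times n$ Rayleigh matrix, it produces the same output distribution. Averaging (8) gives
$$1-2\lambda\le\sqrt N\,\|V_i-V_j\|/\sigma\qquad(i\ne j).$$
So the $V_i$ are separated by a constant and lie in a ball of radius $\sqrt{An}$ of real dimension $n^2$. There are at most $(C\sqrt n)^{n^2}$ of them.

*Lower bound.* Fix an integer $L\ge1$ and $\gamma\in(0,1)$. Take an odd integer $p=\Theta(n^{1/(2L+4)})$ and $\beta=4p$, so that $\beta^{L+2}=\Theta(\sqrt n)$. Shift the digits so that their real and imaginary parts are symmetric about zero. Inequality (4) remains valid.

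Put $u=n(n-1)/2$. A *digit matrix* is a Hermitian $n\times n$ matrix with zero diagonal and digits in the $u$ places above the diagonal. Consider all sums of the following form, together with their tails:
$$W=\sum_{b=0}^{L-1}\beta^bW_b,\qquad W^{(b)}=\sum_{b'\le b}\beta^{b'}W_{b'},$$
where the $W_b$ are digit matrices.

A Hermitian random matrix whose entries on and above the diagonal are independent, centered and bounded by 1 has operator norm at most $C_0\sqrt n$ with probability at least $1/2$, for an absolute constant $C_0$ [17, Section 2.3]. Hence at least half of the $p^{2Lu}$ sums have operator norm at most $1/\kappa$, where now $\kappa=(C_0\sqrt n\beta^L)^{-1}$. Keep only these.

Greedily color the digit matrices with at most $2^up^{2\gamma u}$ colors, so that distinct matrices of one color differ in more than $\gamma u$ places above the diagonal. Each integer $\|W^{(b)}\|^2$ takes polynomially many values. By the pigeonhole principle, there is a family of at least
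$$p^{2Lu(1-\gamma)}\,2^{-O(n^2)}=n^{\left(\frac{(1-\gamma)L}{2(L+2)}-o(1)\right)n^2}\tag{10}$$
sums on which, for every $b$, both the color of $W_b$ and the norm of $W^{(b)}$ are constant.

For each $W$ in this family, choose $U$ with $U^*U=\frac A2(I+\kappa W)$. This is possible because the right-hand side is positive semidefinite and $M\ge n$. We have $\|U\|^2=An/2$ and $U^*U\preceq AI$. The verifier for $W$ takes the first output row $y$ and accepts if
$$\Big|\,yW^{(b)}y^*-\tfrac{A\kappa}2\operatorname{tr}(W^{(b)}W)\Big|\le\sqrt\beta\,\|W^{(b)}\|\qquad\text{for all }b.$$

Suppose $W'$ is sent, and let $\Omega\preceq(\sigma^2+A)I$ be the covariance of $y$. Since $W^{(b)}$ has zero trace, the statistic $yW^{(b)}y^*$ has mean $\frac{A\kappa}2\operatorname{tr}(W^{(b)}W')$. Its variance is
$$\operatorname{tr}\big((W^{(b)}\Omega)^2\big)\le(\sigma^2+A)^2\|W^{(b)}\|^2.$$
By Chebyshev's inequality, the error of the first type is $O(1/\beta)$.

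If $W'\ne W$, let $b$ be the highest index with $W_b\ne W'_b$. Then $W-W'=W^{(b)}-W'^{(b)}$. By the coloring and (4), more than $\gamma u$ entries of this difference have modulus at least $\beta^b/2$. The two tails have equal norms, so
$$\operatorname{tr}\big(W^{(b)}(W-W')\big)=\tfrac12\|W-W'\|^2\ge c\,n^2\beta^{2b}.$$
Since $0<\|W^{(b)}\|\le n\beta^{b+1}$, the mean of statistic $b$ is displaced by at least
$$c\,\kappa n\beta^{b-1}\|W^{(b)}\|\ge c\sqrt n\,\beta^{-L-1}\|W^{(b)}\|\ge c\,\beta\,\|W^{(b)}\|.$$
Chebyshev's inequality bounds the error of the second type by $O(1/\beta^2)$. Both errors tend to zero. Letting $L\to\infty$ and $\gamma\to0$ in (10) completes the proof. ∎

## VIII. Conclusion

Under the outage criterion, identification over slow fading at blocklength $n$ behaves, to first order in the rate, like transmission at signal-to-noise ratio $n$. Under averaged error, the randomness of the channel becomes a resource. For Rayleigh fading it raises the capacity from $\min(M,N)$ to $M$, and the tradeoff from the Zheng–Tse curve to $N(M-R)$. One explicit code without side information attains both tradeoffs.

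Our results are asymptotic, and the construction needs very large $n$ when $\varepsilon$ is small. Good codes of moderate length remain to be found. It is also open which tradeoff holds under averaged error when the fading is frequency selective or varies continuously within the block.
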